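# Limits of ε-MaxInfoRL: How greedy data hides the best arm in kernel bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy agents usually fit one model to all their data, whether it was gathered to explore or to exploit. The ε-MaxInfoRL algorithm of Sukhija et al. (2024) does this in kernel bandits. In round $t$ it maximizes the posterior variance with probability $\epsilon_t$, and the posterior mean otherwise. For $\epsilon_t=t^{2\alpha-1}$ with $\alpha\in(1/4,1/2)$, its regret is $O(T^{2\alpha}+\Gamma_TT^{1-\alpha})$, where $\Gamma_T$ is the maximum information gain. We show that this bound is tight up to logarithms in the worst case over kernels, and that the data from the greedy rounds is the cause. On $K$ arms, no reward-independent schedule beats $K^{2/3}T^{2/3}$ at all horizons, up to logarithms. When the horizon is known, exploring first attains $\tilde O(K^{1/3}T^{2/3})$ with the same estimator. We also construct one continuous kernel on $[0,1]$ with $\Gamma_T=\tilde O(\sqrt T)$, and one objective, on which every convergent schedule has linear expected regret. For the polynomial schedules above, with positive probability, the posterior mean at the optimum tends to $-\infty$ while the posterior variance vanishes uniformly. Discarding the greedy data restores sublinear regret for these schedules. The lower bounds use constructed kernels and a fixed tie-breaking order.

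| Schedule | Data used | Worst-case regret on $K$ arms | Reference |
|---|---|---|---|
| $\epsilon_t=t^{2\alpha-1}$ | all | $\tilde\Theta(T^{2\alpha}+\min\{T,KT^{1-\alpha}\})$ | lower bound: Theorem 3.1 |
| best without knowing $T$ | all | $\tilde\Theta(K^{2/3}T^{2/3})$ | lower bound: Theorem 3.2 |
| best for a known $T$ | all | $\tilde\Theta(K^{1/3}T^{2/3})$ | Theorems 3.2 and 4.1 |
| $\epsilon_t=t^{2\alpha-1}$ | exploration only | $\tilde O(T^{2\alpha}+\sqrt K\,T^{1-\alpha})$ | standard, Appendix D.2 |

*Table 1: Regret of ε-MaxInfoRL. The theorems give the ranges of $K$ and $T$. In the second row, the hard horizon depends on the schedule.*

## 1 Introduction

A simple way to direct exploration is to keep the structure of ε-greedy and replace its random action by an informative one. Sukhija et al. (2024) use this idea, ε-MaxInfoRL, to motivate their MaxInfoRL framework, and their regret guarantee concerns this variant.

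The guarantee looks loose. After $N$ exploration rounds, the posterior standard deviation is at most of order $\sqrt{\Gamma_T/N}$ everywhere. The proof multiplies this by another $\sqrt{\Gamma_T}$, because the model is also fitted to the adaptively chosen greedy rounds. It is natural to expect that these extra observations do no harm, and that a better proof would remove the factor.

We show that the factor is real. Greedy play keeps sampling an overestimated arm and abandons an underestimated one. The kernel can add up many of these small one-sided errors at the best arm. Uncertainty sampling does not notice, since the posterior variance there is small.

**Contributions**

1. We prove that the bound of Sukhija et al. is tight up to logarithms, in both $T$ and $\Gamma_T$, for every admissible $\alpha$. The hard instances have about $\Gamma_T$ arms.
2. We determine, up to logarithms, the best worst-case regret on $K$ arms over all reward-independent schedules. Not knowing the horizon costs a factor $K^{1/3}$. The upper bound rests on a general lemma: after a single exploration phase, greedy updates inflate the average regret by at most a logarithmic factor.
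3. We give a fixed instance with $\Gamma_T=\tilde O(\sqrt T)$ on which every convergent schedule has linear expected regret. The original bound yields sublinear regret whenever $\Gamma_T=O(T^\gamma)$ with $\gamma<1/2$, so this threshold cannot be raised.

## 2 Background

### 2.1 Problem Setting

Let $\mathcal X$ be a compact subset of a Euclidean space. Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a continuous positive semidefinite kernel with $k(x,x)\le1$. We allow negative kernel values. (Sukhija et al. write $k$ as nonnegative, but their proof does not use the sign.)

The objective $f$ has RKHS norm $\|f\|_k\le1$. In round $t$ the agent plays $x_t$ and observes $y_t=f(x_t)+\xi_t$, with independent standard Gaussian noise. Let $\mu_t$ and $\sigma_t$ be the Gaussian process posterior mean and standard deviation after $t$ rounds, for prior $k$ and unit noise variance. Define

$$R_T=\sum_{t\le T}\big(\max f-f(x_t)\big),\qquad \Gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k(x_s,x_t)]_{s,t}\big).$$

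On $K$ arms, $\Gamma_T\le K\log T$ for $T\ge2$. The letters $c,C$ denote positive universal constants that may change between lines, and a tilde hides logarithmic factors.

### 2.2 ε-greedy with uncertainty sampling

A *schedule* is a deterministic sequence $\epsilon_t\in[0,1]$. The algorithm draws independent $Z_t\sim\mathrm{Bernoulli}(\epsilon_t)$ and plays

$$x_t\in\begin{cases}\arg\max_x\sigma_{t-1}(x)&\text{if }Z_t=1\quad\text{(exploration round)},\\ \arg\max_x\mu_{t-1}(x)&\text{if }Z_t=0\quad\text{(greedy round)}.\end{cases}$$

Ties go to the lexicographically smallest point. We write

$$E_t=\sum_{s\le t}Z_s,\qquad \bar E_t=\sum_{s\le t}\epsilon_s,\qquad \mathcal R_T=\sup_{\|f\|_k\le1}\mathbb E R_T .$$

For $\epsilon_t=t^{2\alpha-1}$ with $\alpha\in(1/4,1/2)$, Theorem A.1 of Sukhija et al. bounds the regret by

$$O\big(T^{2\alpha}+\Gamma_TT^{1-\alpha}\big).\tag{1}$$

## 3 Lower bounds for ε-MaxInfoRL

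### 3.1 Hiding the best arm

We first describe the mechanism informally. Take $d$ independent *decoy* arms of value zero, and a *null* arm whose value is known to be zero. Suppose exploration has sampled each decoy about $n$ times.

A decoy with a negative estimate keeps that estimate, which has size about $n^{-1/2}$. A decoy with a positive estimate is played greedily until its estimate is close to zero. The average decoy estimate is therefore about $-n^{-1/2}$.

Now add a *target* arm whose feature contains $w/\sqrt d$ times the feature of each decoy. The decoys contribute at most $w/\sqrt n$ to its posterior standard deviation, but about $-w\sqrt{d/n}$ to its posterior mean. The target can thus be best by a margin of order $w\sqrt{d/n}$ and never be played.

The main difficulty is to hide the target in every round, including during bursts of exploration. Lemma A.2 shows that, once created, the bias can only be diluted at a controlled rate.

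### 3.2 Regret lower bounds

**Can the analysis be improved?** Only by logarithmic factors.

**Theorem 3.1.** *Let $\alpha\in(1/4,1/2)$, $T\ge2$ and $(C\log T)^{1/(1-2\alpha)}\le K\le T$. There is a kernel on $K$ arms on which the schedule $\epsilon_t=t^{2\alpha-1}$ has*

$$\mathcal R_T\ge\frac{c}{\sqrt{\log T}}\Big(T^{2\alpha}+\min\{T,\,KT^{1-\alpha}\}\Big).$$

Since $K\ge\Gamma_T/\log T$, this matches (1) whenever that bound is nontrivial.

**Can another schedule do better?** Not at all horizons.

**Theorem 3.2.** *For every sufficiently large $K$, there are a kernel on $K$ arms and a number $H=K^{O(\log K)}$ such that every schedule satisfies both of the following.*

1. *$\mathcal R_T\ge cK^{1/3}T^{2/3}/\log K$ for all $T\in[K,H]$.*
2. *$\mathcal R_T\ge cK^{2/3}T^{2/3}/\log K$ for at least one $T\in[K^5,H]$.*

The schedule may depend on the kernel, and it need not be monotone. In particular, the theorem covers doubling schemes that retain their data. Textbook ε-greedy, which explores uniformly and ignores the kernel, has regret $\tilde O(K^{1/3}T^{2/3})$ at every horizon (Slivkins, 2019). It therefore has a polynomially better worst case than ε-MaxInfoRL with a correctly specified model.

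**Does uniformly vanishing uncertainty imply sublinear regret?** It does not.

**Theorem 3.3.** *There are a continuous kernel on $[0,1]$ with $\Gamma_T=O(\sqrt T\log^5T)$, and a function $f$ with $\|f\|_k\le1$ and maximizer $x^*$, such that every convergent schedule has*

$$\liminf_{T\to\infty}\mathbb ER_T/T>0.$$

*If $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$, then with positive probability, depending on the schedule,*

$$R_T\ge T/8\ \text{ for all }T,\qquad \|\sigma_t\|_\infty\to0,\qquad \mu_t(x^*)\to-\infty .$$

The proofs are in Appendices A–C.

## 4 Exploring first

The construction needs greedy rounds to occur before the target can be detected. If exploration comes first, the agent can keep fitting the model to all its data. Let $\mathcal N_N$ be the smallest number of balls of radius $N^{-1/2}$, centered in $\phi(\mathcal X)$, that cover $\phi(\mathcal X)$.

**Theorem 4.1.** *For every kernel and $1\le N\le T$, the schedule $\epsilon_t=\mathbf 1\{t\le N\}$ has*

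$$\mathcal R_T\le 2N+CT\log(eT)\sqrt{\frac{\Gamma_N\log(2\mathcal N_N)}{N}}.$$

Tuning $N$ to the horizon gives three consequences.

- On $K\le T$ arms, the regret is $\tilde O(K^{1/3}T^{2/3})$, matching Theorem 3.2(1).
- On the kernel of Theorem 3.3, it is $\tilde O(T^{4/5})$.
- For the Matérn kernel with smoothness $\nu>1/2$ on $[0,1]^D$, we have $\Gamma_N=\tilde O(N^{D/(2\nu+D)})$ (Vakili et al., 2021b). The regret is then $\tilde O(T^{(2\nu+D)/(3\nu+D)})$ in every fixed dimension, whereas (1) is sublinear only for $D<2\nu$.

Such rates are standard if the model is frozen after exploration. The content of the theorem is that they survive continued fitting to adaptive data.

Alternatively, the agent can keep $\epsilon_t=t^{2\alpha-1}$ and compute $\mu_t,\sigma_t$ from the exploration rounds alone. When $\mathcal N_N$ grows polynomially, the regret is then $\tilde O(T^{2\alpha}+\sqrt{\Gamma_T}\,T^{1-\alpha})$. On the kernel of Theorem 3.3, this is sublinear for every $\alpha\in(1/4,1/2)$. Appendix D contains the proofs.

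## 5 Related Works

**Forced exploration.** On independent arms, ε-greedy and explore-then-commit have the same regret rate (Slivkins, 2019). Sukhija et al. favor continual exploration, because a fixed exploration budget cannot give sublinear regret. Our results show that interleaving has its own cost when the model is shared and the budget can be tuned to the horizon.

Vakili et al. (2021a) prove sharp error bounds for pure uncertainty sampling. Kim et al. (2026) mix exploration rounds with an arbitrary acquisition rule and bound the error of the final recommendation. Their general bound also carries the factor $\sqrt{\Gamma_T}$, and they note that a sharper one holds when every round explores.

**Bias from adaptive sampling.** The negative bias of adaptively sampled means is well known (Denrell and March, 2001; Nie et al., 2018). Two works are closest to ours.

Lattimore (2023) constructs adaptive covariates, in continuous time, for which the usual confidence widths of linear and kernel regression cannot be improved. That is a lower bound on estimation under a purpose-built design.

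Hamidi and Bayati (2020) show that linear Thompson sampling can fail under a misspecified prior or noise model. They stack many slightly biased coordinates and align the best action with their sum, and we borrow this device. Their stacking example changes the action set over time, their fixed-action example has a parameter norm growing with the dimension, and neither has forced exploration.

In our instances the action set is fixed, the norm is at most one, and the algorithm creates the bias itself. The bias also survives unlimited exploration. We know of no earlier result showing that the adaptive confidence width determines the regret of an ε-greedy method on a small fixed action set.

## 6 Conclusion

The guarantee for ε-MaxInfoRL is essentially the best possible over general kernels. Exploring first, or excluding greedy data from the model, removes a factor $\sqrt{\Gamma_T}$ from the regret bound for greedy rounds when covering numbers are polynomial.

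Our lower bounds have limitations. They use constructed kernels, a fixed tie-breaking order and schedules that do not depend on rewards. They do not address the Boltzmann variant of MaxInfoRL or its deep RL performance. Whether the same bias increases the regret for Matérn kernels remains open here.

## A Analyzing ε-MaxInfoRL on diagonal instances

### A.1 The instances

Take a finite or countable set of *basic arms* $i$, with prior precisions $p_i\ge1$ and weights $w_i$. The $p_i$ have distinct fractional parts, only finitely many lie below any bound, and $\sum_iw_i^2<1$. Add a null arm $o$, placed at the smallest point of the domain, and a target $\star$. With orthonormal vectors $e_i$, set

$$\phi(o)=0,\qquad \phi(i)=e_i/\sqrt{p_i},\qquad \phi(\star)=\sum_iw_i\phi(i).$$

Then $\|f\|_k^2=\sum_ip_if(i)^2$ and $f(\star)=\sum_iw_if(i)$.

We always take $f(i)\le0$ and $f(\star)=\Delta>0$, so every arm other than $\star$ has regret at least $\Delta$. The *decoys* $\mathcal D$ are the basic arms with $f(i)=0$. Their weights will be positive.

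**Lemma A.1.** *An exploration round never plays $\star$. Hence $\mathbb ER_T\ge\Delta\bar E_T$.*

*Proof.* Let $q_i$ be $p_i$ plus the number of pulls of $i$, and let $r$ be the number of pulls of $\star$. Put $v=\sum_iw_i^2/q_i$, so that $v<1/\min_iq_i$. A rank-one update gives

$$\sigma^2(\star)=\frac v{1+rv},\qquad \sigma^2(i)=\frac1{q_i}-\frac{r(w_i/q_i)^2}{1+rv}\ge\frac{1}{q_i(1+rv)}.$$

A basic arm with the smallest $q_i$ therefore has larger variance than $\star$. ∎

### A.2 The reduced run

Draw the reward sequence of each arm in advance. The *reduced run* is the run of the algorithm with $\star$ removed. All notation below refers to it.

The *rungs* of arm $i$ are $p_i,p_i+1,p_i+2,\dots$, and different arms have different rungs. Let $q_t(i)$ be $p_i$ plus the number of pulls of $i$ up to time $t$. A pull that moves an arm from rung $q$ to $q+1$ *clears* $q$. Let $S_i(q)$ be the sum of the first $q-p_i$ rewards of $i$. Then

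$$\mu_t(i)=\frac{S_i(q_t(i))}{q_t(i)},\qquad \sigma_t^2(i)=\frac1{q_t(i)},\qquad \mu_t(\star)=\sum_iw_i\mu_t(i).$$

Define the *floor*, the greedy level and the decoy bias by

$$n_t=\min_iq_t(i),\qquad \ell_t=\max\{0,\max_i\mu_t(i)\},\qquad B_t=\sum_{i\in\mathcal D}w_i\mu_t(i).$$

Call time $t$ *blocked* if $\mu_t(\star)\le0$ or $\mu_t(\star)<\ell_t$. If all times $t<T$ are blocked, Lemma A.1 and the tie-breaking rule show that the real and reduced runs agree for $T$ rounds. In that case $R_T\ge\Delta T$.

An exploration round clears the floor. A greedy round plays either $o$ or an arm with a positive estimate. This gives two facts.

- **(F1)** Every rung below $n_t$ has been cleared by time $t$. Thus $n_t$ is among the lowest $t+1$ rungs. Also, $E_t$ is at most the number of rungs below $n_t$.
- **(F2)** A rung $q$ of arm $i$ with $S_i(q)\le0$ can be cleared only by exploration. It has been cleared by time $t$ if and only if $q<n_t$. In particular, arms with $p_i\ge n_t$ have not been pulled.

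For a rung $n$, let $\langle n\rangle_i$ be the lowest rung of arm $i$ that is at least $n$. Put

$$U_i(n)=\max\{0,-S_i(\langle n\rangle_i)\}.$$

Let $\xi_{i,q}$ be the noise in the pull that brings $i$ to rung $q$. Define

$$M^n_t=\sum_{i\in\mathcal D}w_i\sum_{p_i<q\le q_t(i)}\frac{\xi_{i,q}}{\max\{q,\langle n\rangle_i\}},\qquad \eta(n)=2\sup_t|M^n_t|,$$

where the inner sum runs over rungs of $i$.

**Lemma A.2 (Persistence of the bias).** *For all $s\le t$,*

$$B_t\le\sum_{i\in\mathcal D:\,p_i<n_s}w_i\Big(\ell_s-\frac{U_i(n_s)}{2n_t}\Big)+\eta(n_t)\,\mathbf 1\{s<t\}.\tag{2}$$

*Moreover, with $\omega^2=\sum_{i\in\mathcal D}w_i^2$, every fixed rung $n$ and every $x>0$ satisfy*

$$\mathbb P(\eta(n)>x)\le2e^{-nx^2/(16\omega^2)}.\tag{3}$$

*Proof.* Fix $t$, put $n=n_t$, and for $u\le t$ define

$$Y_u=\sum_{i\in\mathcal D}\frac{w_iS_i(q_u(i))}{\max\{q_u(i),\langle n\rangle_i\}}.$$

Since $q_t(i)\ge\langle n\rangle_i$, we have $Y_t=B_t$. When decoy $i$ clears rung $q$ by time $t$, the process $Y-M^n$ changes by

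$$w_iS_i(q)\Big(\frac1{\max\{q+1,\langle n\rangle_i\}}-\frac1{\max\{q,\langle n\rangle_i\}}\Big).$$

If $q<n$, this is zero. If $q\ge n$, then $S_i(q)>0$ by (F2), and the change is negative. Hence $B_t\le Y_s+M^n_t-M^n_s$.

It remains to bound $Y_s$. Decoys with $p_i\ge n_s$ contribute zero, and any other decoy contributes at most $w_i\ell_s$. If such a decoy has $U_i(n_s)>0$, then (F2) gives

$$q_s(i)=\langle n_s\rangle_i\le\langle n\rangle_i<n+1\le 2n.$$

Its contribution is then at most $-w_iU_i(n_s)/(2n)$. This proves (2).

For fixed $n$, the process $M^n$ is a martingale with conditionally Gaussian increments. With $Q=\langle n\rangle_i$, arm $i$ contributes total conditional variance at most

$$w_i^2\Big(Q\cdot Q^{-2}+\sum_{j\ge1}(Q+j)^{-2}\Big)\le \frac{2w_i^2}{n}.$$

The exponential maximal inequality gives (3). ∎

**Lemma A.3.** *Fix a set $G$ of decoys.*

1. *If a rung $n$ satisfies $\lceil n-p_i\rceil\ge n/3$ for all $i\in G$, then $\sum_{i\in G}U_i(n)\ge|G|\sqrt n/16$ with probability at least $1-e^{-c|G|}$.*
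2. *Fix $r$ rungs of each $i\in G$. With probability at least $1-e^{-|G|/8}$, at least $|G|r/4$ of these rungs have $S_i(q)\le0$.*

*Proof.* For (1), $S_i(\langle n\rangle_i)$ is a centered Gaussian with variance $\lceil n-p_i\rceil$. So the independent events $\{U_i(n)\ge\sqrt{n/3}\}$ each have probability above $0.15$. By Hoeffding's inequality, at least $|G|/8$ of them occur, except with probability $e^{-c|G|}$.

For (2), apply Hoeffding's inequality to the fraction of the $r$ rungs of each decoy that have $S_i(q)\le0$. These fractions are independent, lie in $[0,1]$, and have mean at least $1/2$. ∎

## B Proofs of Theorems 3.1 and 3.2

### B.1 A sufficient condition for hiding the target

Fix an integer $H\ge2$. Put $L=\log H$ and $w=c_0/\sqrt L$, and let $C_0L\le d\le H$. Use the following basic arms.

- There are $d$ decoys, with $p_i=1+(i-1)/d$ and $w_i=w/\sqrt d$.
- There is one *signal* arm, with precision $2+1/(2d)$, weight $-w$ and value $-\Delta/w$.

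The instance has $K=d+3$ arms, and its kernel does not depend on $\Delta$. For $0<\Delta\le w/2$, we have $\|f\|_k\le1$ and $f(\star)=\Delta$. Taking $\Delta=w/2$ in Lemma A.1 gives

$$\mathcal R_T\ge w\bar E_T/2.\tag{4}$$

Write $m(t)=1+\bar E_t/d$ and $t'=\lfloor t/2\rfloor$.

**Lemma B.1.** *There are universal constants $c_0,c_1\in(0,1/2)$ and $C_0,C_1\ge16$ with the following property. Let $T\le H$ and $0<\Delta\le w/2$. Suppose that every $0\le t<T$ satisfies (a) or (b):*

$$\text{(a)}\quad\Delta\le \frac{c_1}{\sqrt{m(t)}};$$

$$\text{(b)}\quad\Delta\le \frac{c_1w\sqrt{d\,m(t')}}{m(t)},\qquad m(t')\ge C_1,\qquad t\ge \frac{C_1dL\,m(t)^2}{m(t')}.$$

*Then all times $t<T$ are blocked with probability at least $1-C/H\ge1/2$. In particular, $\mathcal R_T\ge\Delta T/2$.*

*Proof.* Let $d(n)$ count the decoys with $p_i<n$. Each of them has $\lceil n-p_i\rceil\ge\max\{1,n-2\}\ge n/3$ rungs below $n$. No arm has more than $n$ rungs below $n$.

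Take a large universal constant $C_2$, and let $C_0\ge C_2$ be large. With probability at least $1-C/H$, the following hold for all $t\le H$ and for the lowest $H+1$ rungs $n$.

1. $\eta(n)\le w\sqrt{32L/n}$, by (3).
2. For every basic arm and $j\le H$, its first $j$ noise variables sum to at most $\sqrt{6jL}$ in absolute value.
3. If $d(n)\ge C_2L$, then $\sum_{i\in\mathcal D:\,p_i<n}U_i(n)\ge d(n)\sqrt n/16$, by Lemma A.3(1).
4. If $n\ge2$, at least $dn/12$ decoy rungs below $n$ have $S_i(q)\le0$, by Lemma A.3(2).
5. $\bar E_t/2-d\le E_t\le2\bar E_t+d$, by Bernstein's inequality.

Work on this event. By (F1), $E_t\le(d+1)n_t$. By (F2) and item 4, $E_t\ge dn_t/12$ whenever $n_t\ge2$. Together with item 5, these give

$$m(t)/8\le n_t\le24\,m(t).\tag{5}$$

Fix $t<T$ and write $n=n_t$. If $n\le2$, the signal arm has not been pulled, so $\mu_t(\star)=B_t$. In general, item 2 gives

$$\mu_t(\star)\le B_t+\Delta+w\sqrt{6L/n}.\tag{6}$$

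Choose $c_0$ so small that

$$\eta(n)+w\sqrt{6L/n}\le\frac1{128\sqrt n}.\tag{7}$$

Then enlarge $C_0$ so that $w\sqrt d\ge1$. We distinguish two cases.

*Case 1: $\ell_t\le1/(64\sqrt n)$.* Apply (2) with $s=t$.

If $d(n)<C_2L$, then $n<2$. For large $C_0$,

$$\mu_t(\star)=B_t\le wC_2L\,\ell_t/\sqrt d\le\ell_t/2,$$

so $t$ is blocked.

If $d(n)\ge C_2L$, item 3 gives

$$B_t\le-\frac{w\,d(n)}{64\sqrt{dn}}.$$

This suffices when $n\le2$. When $n>2$, we have $d(n)=d$ and $B_t\le-w\sqrt{d/n}/64$. Either (a) or (b), combined with (5), implies $\Delta\le c_1w\sqrt{24d/n}$. For small $c_1$ and large $C_0$, (6) gives $\mu_t(\star)\le0$.

*Case 2: $\ell_t>1/(64\sqrt n)$.* Suppose first that (a) holds. Applying (2) with $s=0$ gives $B_t\le\eta(n)$. For small $c_1$, (5)–(7) then yield $\mu_t(\star)\le1/(64\sqrt n)<\ell_t$.

Now suppose that (b) holds, and put $\lambda=\sqrt{n_{t'}}/(64n)$. By item 2, a greedy round at a level above $\lambda$ clears a rung below $6L/\lambda^2$. The first $t$ rounds therefore contain at most $6(d+1)L/\lambda^2$ such rounds, and at most $(d+1)n$ exploration rounds.

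By (5) and the last condition in (b), these number fewer than $t/2$ in total when $C_1$ is large. Hence $\ell_s\le\lambda$ for some $s\in[t',t)$.

Since $m(t')\ge16$, we have $n_s\ge n_{t'}\ge2$, so $d(n_s)=d$. Now (2) and item 3 give

$$B_t\le w\sqrt d\Big(\lambda-\frac{\sqrt{n_s}}{32n}\Big)+\eta(n)\le-w\sqrt d\,\lambda+\eta(n).$$

For small $c_1$, (5) and the first condition in (b) give $\Delta\le w\sqrt d\,\lambda$. By (6) and (7), $\mu_t(\star)\le1/(128\sqrt n)<\ell_t$. ∎

### B.2 Proof of Theorem 3.1

Take $H=T$, $d=K-3$ and $\Delta=cw\min\{1,dT^{-\alpha}\}$ with $c$ small. The schedule satisfies

$$t^{2\alpha}\le\bar E_t\le2t^{2\alpha},\qquad m(t)\le3m(t').$$

If $m(t)\le3C_1$, then (a) holds. Otherwise $m(t')\ge C_1$, $t^{2\alpha}\ge d$ and $d\,m(t)\le3t^{2\alpha}$. It follows that

$$\frac{\sqrt{d\,m(t')}}{m(t)}\ge\frac{dT^{-\alpha}}3,\qquad \frac{C_1dL\,m(t)^2}{m(t')}\le9C_1Lt^{2\alpha}\le t.$$

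The last step uses $t^{1-2\alpha}\ge d^{1-2\alpha}\ge9C_1L$, which follows from the assumption on $K$. Thus (b) holds.

Lemma B.1 gives the second term of the theorem, and (4) gives the first. ∎

### B.3 Proof of Theorem 3.2

Take $d=K-3$, $J=\lfloor\log_2d\rfloor+1$ and $H=d^{6+3J}$. Then $L=O(\log^2d)$ and $w\ge c/\log K$.

*Part 1.* The choice $\Delta=c_1w/\sqrt{m(T)}$ satisfies (a) at all times $t<T$. With (4), this gives

$$\mathcal R_T\ge cw\Big(d\,(m(T)-1)+\frac T{\sqrt{m(T)}}\Big).$$

If $m(T)\le2(T/d)^{2/3}$, the second term in parentheses is at least $d^{1/3}T^{2/3}/\sqrt2$. Otherwise the first is at least $d^{1/3}T^{2/3}$.

*Part 2.* Let $\kappa>0$ be a small universal constant. Suppose for contradiction that

$$\mathcal R_T<\kappa w(dT)^{2/3}\qquad\text{for all }T\in[d^6,H].$$

Define $\bar m(t)=(t^2/d)^{1/3}$ and $a(t)=m(t)/\bar m(t)$. By (4), $a\le1$ on $[d^6,H]$.

For $T$ in this range, take $\Delta=2\kappa w\sqrt{d/\bar m(T)}\le w/2$. Then $\Delta T/2=\kappa w(dT)^{2/3}$. By Lemma B.1, both (a) and (b) must fail at some $t<T$. The failure of (a) gives

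$$m(T)\ge m(t)>c_1^2/\Delta^2\ge\bar m(T)/d.\tag{8}$$

In particular, $a>1/d$ throughout $[d^6,H]$.

Now let $T\ge d^9$ and $u=\lfloor T/d^2\rfloor$. We have $m(u)\le\bar m(u)\le d^{-4/3}\bar m(T)$, so (8) forces $t>u$. Hence $t'\ge T/d^3\ge d^6$.

We can therefore use $m(t')>\bar m(t')/d$ and $m(t)\le\bar m(t)\le3\bar m(t')$. For large $d$, these give $m(t')\ge C_1$ and

$$\frac{C_1dL\,m(t)^2}{m(t')}\le3C_1Ld^{5/3}t^{2/3}\le t.$$

So it is the first condition in (b) that fails. This means

$$m(t')<\Big(\frac{2\kappa}{c_1}\Big)^2\frac{m(t)^2}{\bar m(T)}\le\Big(\frac{2\kappa}{c_1}\Big)^2\bar m(t)\,a(T),$$

where we used $m(t)\le\bar m(t)$ and $m(t)\le m(T)$. For small $\kappa$, it follows that $a(t')\le a(T)/2$.

We have shown that every $T\in[d^9,H]$ has a time in $[T/d^3,T]$ at which $a$ is at most half as large. Starting from $H$ and repeating $J$ times, we reach a time in $[d^6,H]$ with $a\le2^{-J}<1/d$. This contradicts (8). Finally, $d^6\ge K^5$ for large $K$. ∎

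## C Proof of Theorem 3.3

### C.1 The instance

Use the following basic arms.

| Arms | Prior precision | Weight | Value |
|---|---|---|---|
| guard $\mathrm g$ | $1$ | $1/2$ | $-1/4$ |
| signal $\mathrm h$ | $3/2$ | $-1/2$ | $-1/2$ |
| block $b\ge2$, with $d_b=b^42^b$ decoys | in $(2^b,2^b+1)$ | $1/(2b\sqrt{d_b})$ | $0$ |

Choose all fractional parts of the precisions to be distinct. Then

$$\sum_iw_i^2=\tfrac12+\tfrac14\sum_{b\ge2}b^{-2}<1,\qquad \|f\|_k^2=\tfrac7{16},\qquad \Delta=\tfrac18.$$

To realize the instance on $[0,1]$, enumerate the arms other than $o$ as $z_0,z_1,\dots$. On $[2^{-j-1},2^{-j}]$, let $\phi$ be $\phi(z_j)$ times the tent function that vanishes at the endpoints and equals one at the midpoint. Set $\phi(0)=0$.

This map is continuous, because $\|\phi(z_j)\|\to0$. On each interval, $f$, $\mu_t$ and $\sigma_t$ are multiples of the tent. The algorithm therefore plays only midpoints or the point $0$, and Appendix A applies with $x^*=\star$.

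There are $O(n\log^4n)$ basic arms with $p_i\le n$, so $\mathcal N_N$ grows polynomially. To bound $\Gamma_T$, split a $T\times T$ Gram matrix as $G_1+G_2$, where $G_1$ uses the coordinates with $p_i\le\sqrt T$. Then $G_1$ has rank $O(\sqrt T\log^4T)$ and $\operatorname{tr}G_2\le\sqrt T$. Hence

$$\log\det(I+G_1+G_2)\le\log\det(I+G_1)+\operatorname{tr}G_2=O(\sqrt T\log^5T).$$

### C.2 Divergence of the bias

**Lemma C.1.** *If $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$, then almost surely $n_t\to\infty$ and $B_t\to-\infty$ in the reduced run.*

*Proof.* There are almost surely infinitely many exploration rounds, so $n_t\to\infty$. Let $t_b$ be the first time with $n_t\ge2^b$.

Block $b$ has total weight $W_b=b2^{b/2}/2$. The decoys with $p_i<2^{b+2}$ have total weight at most $CW_b$. Put $V_b=2^bd_b$, so that at most $CV_b$ rungs lie below $2^{b+2}$. Let $\lambda_b=\kappa2^{-b/2}$, where $\kappa$ is a small universal constant.

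Almost surely, the following hold for all large $b$.

1. $\eta(n)\le1$ for every rung $n\ge2^b$.
2. $\sum_{i\in\text{block }b}U_i(n)\ge d_b\sqrt n/16$ for every rung $n\in[2^{b+1},2^{b+2})$.
3. At least $V_b/2$ rungs in $[2^{b+1},2^{b+2})$ have $S_i(q)\le0$.
4. The arms with $p_i<2^{b+2}$ have at most $CV_b/\kappa^2$ rungs with $S_i(q)>\lambda_bq$.

Items 1–3 follow from (3), Lemma A.3 and the Borel–Cantelli lemma. For item 4, note that $\mathbb P(S_i(q)>\lambda_bq)\le e^{-\lambda_b^2q/2}$. The number of such rungs of one arm thus has $L^2$ norm at most

$$\sum_{j\ge1}e^{-\lambda_b^2j/4}\le4/\lambda_b^2.$$

These counts are independent, and the number of arms involved lies between $d_b$ and $Cd_b$. By Chebyshev's inequality, item 4 fails with probability at most $1/d_b$, which is summable.

By (F1), (F2) and item 3,

$$E_{t_{b+2}}-E_{t_{b+1}}\ge V_b/2,\qquad E_{t_{b+2}}\le CV_b.$$

The strong law for independent Bernoulli variables gives $E_t/\bar E_t\to1$. Hence $\bar E_{t_{b+2}}-\bar E_{t_{b+1}}\ge V_b/4$ for all large $b$. Since $\epsilon_t\to0$, it follows that

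$$(t_{b+2}-t_{b+1})/V_b\to\infty.$$

Only $O(V_b)$ rounds in this window are exploration rounds or, by item 4, greedy rounds at a level above $\lambda_b$. So for all large $b$ there is $s\in[t_{b+1},t_{b+2})$ with $\ell_s\le\lambda_b$.

For every $t\in[t_{b+2},t_{b+3})$, inequality (2) with this $s$, together with items 1 and 2, gives

$$B_t\le CW_b\lambda_b-\frac{W_b2^{b/2}}{16\cdot2^{b+4}}+1=\frac b2\Big(C\kappa-\frac1{256}\Big)+1.$$

For small $\kappa$, the right side tends to $-\infty$. ∎

### C.3 Proof of Theorem 3.3

If $\epsilon_t$ has a positive limit, Lemma A.1 gives linear regret. Assume from now on that $\epsilon_t\to0$. Lemma C.1 controls all late times, and we use the guard to control the early ones.

Consider an auxiliary run, which is the reduced run with the guard excluded from greedy rounds. Its sequence of pulls is independent of the guard's rewards. It equals the reduced run on the event $\mathcal G$ that all nonempty partial sums of the guard's rewards are negative. This event has positive probability, since the guard has negative mean.

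In the auxiliary run, define

$$X_t=B_t-\tfrac12\mu_t(\mathrm h),\qquad A=\sup_{t\ge0}\,2q_t(\mathrm g)X_t\ge0.$$

Both are independent of the guard's rewards. We claim that $A<\infty$ almost surely. By the strong law, each individual basic arm has bounded estimates.

- If $\sum_t\epsilon_t=\infty$, Lemma C.1 shows that $X_t\to-\infty$ almost surely on $\mathcal G$. By independence, this holds almost surely. Hence $A<\infty$.
- If $\sum_t\epsilon_t<\infty$, there are finitely many exploration rounds. Then $q_t(\mathrm g)$ is bounded and only finitely many arms are ever pulled. Again $A<\infty$.

For each fixed $x\ge0$, all nonempty partial sums of the guard's rewards are below $-x$ with positive probability. By independence, the same is true with $x=A$. On this event, which is contained in $\mathcal G$, the auxiliary and reduced runs agree.

Before the first exploration round, all estimates are zero. That round pulls the guard, and from then on

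$$\mu_t(\star)=X_t+\frac{S_{\mathrm g}(q_t(\mathrm g))}{2q_t(\mathrm g)}\le\frac{A+S_{\mathrm g}(q_t(\mathrm g))}{2q_t(\mathrm g)}<0.$$

Every time is therefore blocked, so $R_T\ge T/8$ for all $T$. If $\sum_t\epsilon_t=\infty$, then on the same event $\mu_t(\star)\le X_t\to-\infty$ and $\|\sigma_t\|_\infty^2=1/n_t\to0$. ∎

## D Proofs of the upper bounds

### D.1 Proof of Theorem 4.1

The first lemma is standard and follows Vakili et al. (2021a).

**Lemma D.1.** *If the first $N$ rounds are exploration rounds, then*

$$\|\sigma_N\|_\infty^2\le3\Gamma_N/N,\qquad \mathbb E\|f-\mu_N\|_\infty\le C\sqrt{\Gamma_N\log(2\mathcal N_N)/N}.$$

*Proof.* Posterior variances decrease, and $v\le\log(1+v)/\log2$ on $[0,1]$. Hence

$$N\|\sigma_N\|_\infty^2\le\sum_{t\le N}\sigma_{t-1}^2(x_t)\le\frac{2\Gamma_N}{\log2}\le3\Gamma_N.$$

The design is deterministic. Writing $\mu_N(x)=\sum_ta_t(x)y_t$, we have

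$$\sigma_N^2(x)=\Big\|\phi(x)-\sum_ta_t(x)\phi(x_t)\Big\|^2+\sum_ta_t(x)^2.$$

So the bias of $\mu_N(x)$ and the standard deviation of its noise term are both at most $\sigma_N(x)$.

The noise term has the form $\langle\zeta,\phi(x)\rangle$. If $G$ is the Gram matrix of the design, then $\mathbb E\|\zeta\|^2=\operatorname{tr}\big(G(G+I)^{-2}\big)\le2\Gamma_N$. The expected maximum absolute value of the noise term over the centers of the cover is at most $\|\sigma_N\|_\infty\sqrt{2\log(2\mathcal N_N)}$. Passing from the centers to all of $\mathcal X$ adds at most $\sqrt{2\Gamma_N/N}$. ∎

The next lemma avoids uniform confidence bounds during the greedy phase. It compares each action with the average of the earlier greedy actions, in the spirit of the last-iterate argument of Shamir and Zhang (2013).

**Lemma D.2.** *Condition on any history of $N$ rounds, and put $\beta=\|f-\mu_N\|_\infty$ and $\bar\sigma=\|\sigma_N\|_\infty$. If the next $n$ rounds are greedy, their expected total regret is at most $C(\beta+\bar\sigma)\,n\log(en)$.*

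*Proof.* Relabel the greedy actions and observations as $(x_u,y_u)_{u\le n}$. The function $g_t=\mu_{N+t}-\mu_N$ is the ridge estimate, with the posterior kernel at time $N$, fitted to the residuals $z_u=y_u-\mu_N(x_u)$ for $u\le t$. Put

$$\hat z_u=g_{u-1}(x_u),\qquad v_u=\sigma^2_{N+u-1}(x_u)\le\bar\sigma^2\le1.$$

Let $G$ be the Gram matrix of that kernel at $x_1,\dots,x_t$, and let $z=(z_1,\dots,z_t)$. Factoring the Gaussian density into its successive conditionals gives the algebraic identity

$$z^\top(G+I)^{-1}z=\sum_{u\le t}\frac{(z_u-\hat z_u)^2}{1+v_u}$$

(Zhdanov and Kalnishkan, 2013). The fitted values are $G(G+I)^{-1}z$. Therefore

$$\sum_{u\le t}g_t(x_u)^2\le z^\top G(G+I)^{-1}z=\sum_{u\le t}\frac{v_uz_u^2+2\hat z_uz_u-\hat z_u^2}{1+v_u}.$$

Given the past, $z_u$ has variance one and mean at most $\beta$ in absolute value. Also $2\beta|\hat z_u|\le2\beta^2+\hat z_u^2/2$. With $\rho^2=\bar\sigma^2+3\beta^2$, taking expectations gives

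$$\mathbb E\sum_{u\le t}g_t(x_u)^2+\frac14\,\mathbb E\sum_{u\le t}\hat z_u^2\le t\rho^2\qquad(t\le n).\tag{9}$$

Define

$$r_t=\max\mu_N-\mu_N(x_t),\qquad \bar r_t=\frac1t\sum_{u\le t}r_u,\qquad \bar g_t=\frac1t\sum_{u\le t}g_t(x_u).$$

Then $r_1=0$. The point $x_{t+1}$ maximizes $\mu_N+g_t$, so its value is at least the average value at $x_1,\dots,x_t$. This says that $r_{t+1}\le\bar r_t+\hat z_{t+1}-\bar g_t$, and hence

$$\bar r_{t+1}-\bar r_t\le\frac{|\hat z_{t+1}|+|\bar g_t|}{t+1}.$$

By (9) and Cauchy–Schwarz, $\mathbb E|\bar g_t|\le\rho$ and $\sum_{u\le t}\mathbb E|\hat z_u|\le2\rho t$ for every $t\le n$. Summation by parts yields $\mathbb E\bar r_n\le3\rho\log(en)$. The regret of greedy round $t$ is at most $r_t+2\beta$, which completes the proof. ∎

*Proof of Theorem 4.1.* Each exploration round has regret at most $2$. Apply Lemma D.2 to the remaining rounds, take expectations, and use Lemma D.1. ∎

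### D.2 The remaining entries of Table 1

These follow from standard arguments. For any schedule with $\epsilon_1=1$,

$$\mathbb E\frac1{1+E_t}\le\int_0^1e^{-(1-u)\bar E_t}\,du\le\frac1{\bar E_t},\qquad\text{so}\qquad \mathbb E\,E_t^{-1/2}\le\sqrt{2/\bar E_t}.\tag{10}$$

*Using exploration data only.* Conditionally on $(Z_t)$, Lemma D.1 applies to the exploration rounds. If $\mathcal N_N$ grows polynomially, a greedy round $t+1\le T$ has conditional expected regret $\tilde O(\sqrt{\Gamma_T/E_t})$. Summing with (10) and $\bar E_t\asymp t^{2\alpha}$ gives $\tilde O(T^{2\alpha}+\sqrt{\Gamma_T}\,T^{1-\alpha})$.

*Using all data without knowing $T$.* On $K$ arms, with probability at least $1-1/T$, we have $|\mu_t-f|\le C\sqrt{K\log T}\,\sigma_t$ on all arms and for all $t\le T$ (Abbasi-Yadkori et al., 2011, Theorem 2). As in Lemma D.1, $\|\sigma_t\|_\infty^2\le3\Gamma_T/E_t$. A greedy round $t+1$ then has regret at most $CK\log T/\sqrt{E_t}$, as in the proof of (1).

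Take $\epsilon_t=\min\{1,(K^2/t)^{1/3}\}$. Greedy rounds occur only after time $K^2$, and from then on $\bar E_t\asymp(Kt)^{2/3}$. Summing with (10) gives $\mathcal R_T=O(K^{2/3}T^{2/3}\log T)$ for all $T\ge2$, matching Theorem 3.2(2) up to logarithms.
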